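\documentclass{article}
\usepackage[total={5.95in,8.2in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\v{\mathbf{v}}\def\c{\mathbf{c}}\def\bC{\mathbf{C}}
\def\cP{\mathcal{P}}\def\cE{\mathcal{E}}\def\cT{\mathcal{T}}\def\cK{\mathcal{K}}
\def\area{\mathcal{H}^{D-1}}\def\eps{\varepsilon}
\DeclareMathOperator{\proj}{proj}\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\per}{per}\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}\DeclareMathOperator{\id}{Id}

\begin{document}
\title{The Threshold of Quadratically Regularized Linear Programs:\\ Exact Slope, Exact Law and Scaling Limit}
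\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratically regularized linear program solves the original program once the inverse regularization parameter exceeds a threshold. Gonz\'alez-Sanz and Nutz expressed this threshold as a maximum over vertices and bounded the slope of the suboptimality just below it. We sharpen both statements. For every polytope, we compute the slope and give a sharp bound on the suboptimality at all parameters below the threshold. For the Birkhoff polytope and a cost matrix with i.i.d.\ rows, we find the exact distribution of the threshold. This leads to our principal result. In optimal transport with quadratic cost between two independent samples of size $N$ in dimension $D\ge2$, the threshold divided by $N^{2+2/D}$ converges to a Fr\'echet law. The scale of that law is a dimensional constant times an explicit integral of the two sampling densities.
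\end{abstract}

\section{Introduction}

Given a polytope $\cP$ and a vector $\c$ in a Euclidean space, consider the linear program
\begin{equation}\tag{LP}\label{LP}
\text{minimize}~~\langle\c,\x\rangle\qquad\text{subject to}~~\x\in\cP
\end{equation}
together with the penalized programs, indexed by $\eta>0$,
\begin{equation}\tag{QLP}\label{QLP}
\text{minimize}~~\langle\c,\x\rangle+\frac{\|\x\|^2}{\eta}\qquad\text{subject to}~~\x\in\cP.
\end{equation}
The solution $\x^\eta$ of \eqref{QLP} is piecewise affine in $\eta$, with breakpoints $0=\eta_0<\dots<\eta_n=\eta^*$. From the threshold $\eta^*$ onward it equals the minimum-norm solution $\x^*$ of \eqref{LP}; see \cite{MM,Man,GN}. Write $\cE(\eta)=\langle\c,\x^\eta-\x^*\rangle$ for the suboptimality. The main theorem of Gonz\'alez-Sanz and Nutz \cite[Theorem~2.5]{GN} states that
\begin{equation}\label{eq:GNa}
\eta^*=2\max_{\v}\frac{\langle\x^*,\x^*-\v\rangle}{\langle\c,\v-\x^*\rangle},
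\end{equation}
where $\v$ runs over the vertices that do not solve \eqref{LP}, and that
\begin{equation}\label{eq:GNb}
\frac{\cE(\eta)}{\eta^*-\eta}\le\frac12\Big\langle\c,\frac{\x^*-\x^{\eta_{n-1}}}{\|\x^*-\x^{\eta_{n-1}}\|}\Big\rangle^2\le\frac{\|\c\|^2}{2},\qquad\eta\in[\eta_{n-1},\eta^*).
\end{equation}

Two questions remain. The first concerns \eqref{eq:GNb}, which covers only the last segment of the path and, in its sharper form, involves an unknown breakpoint. Theorem~\ref{th:slope} identifies the last segment and its slope without reference to that breakpoint. It also bounds $\cE$ sharply on all of $(0,\eta^*]$, with a final slope that never exceeds $\|\c\|^2/2$.

The second and harder question is how large $\eta^*$ is. In the motivating application, optimal transport between two clouds of $N$ points, \eqref{eq:GNa} is a maximum over $N!-1$ permutations and involves the optimal matching. It is estimated in \cite[Corollary~3.2]{GN} when every matched pair is cheaper than every unmatched pair, as for two copies of a grid. We treat sampled data. Theorem~\ref{th:law} gives a formula for the distribution of $\eta^*$ in which neither the vertices nor the optimizer appear. From it we derive Theorem~\ref{th:limit}: for samples from densities $f,g$ on $\R^D$, $D\ge2$, and the squared distance as cost,
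\[
\P\big(\eta^*\le\lambda N^{2+2/D}\big)\longrightarrow\exp\Big(-\frac{\kappa_D}{\lambda}\int\big(f(T(y))\,g(y)\big)^{1/D}g(y)\,dy\Big).
\]
Here $T$ is the optimal map from $g$ to $f$, and no regularity of $T$ is assumed. The constant $\kappa_D$ is characterized by a stationary Monge--Amp\`ere equation; we do not have a closed form for it.

The existence of a threshold goes back to Mangasarian and Meyer \cite{MM}, and Friedlander and Tseng \cite{FT} describe it by a Lagrange multiplier for general convex programs. The closest work on its typical size is by Friedlander, Kubal, Plan and Scott \cite{FKPS}. For a standard Gaussian cost vector, they write the probability of exact regularization as a sum of Gaussian measures of shifted cones and derive bounds, including for the Birkhoff polytope. A matrix of squared distances has rank at most $D+2$ and lies outside that model. To our knowledge, even the order of $\eta^*$ for sampled points was unknown. Regarding suboptimality, the estimate $\cE(\eta)\le\|\x^*\|^2/(2\eta)$ follows from \cite[Lemma~2.2]{GN} or from Woodstock \cite[Theorem~2]{Woo}. Our description of the last segment is an instance of the classical differentiation of polyhedral projections \cite{Har}. For quadratically regularized transport more generally, see \cite{BSR}, and \cite{CGN,GN26} for continuous marginals, where there is no finite threshold.

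Several ideas from random matching are related to our proofs. Xu \cite[Theorem~2]{Xu} showed that the expected cost of matching i.i.d.\ points to fixed targets is an average of semi-discrete transport costs with Dirichlet masses. Theorem~\ref{th:law} is an identity of the same kind for the distribution of the threshold. Its proof uses extremal dual potentials, as does Mordant's analysis of the random assignment problem \cite{Mor}. Transport from Lebesgue measure to a Poisson process is studied in \cite{HS,GHO}. We need a version in which only the Hessian of the potential is stationary, as in the periodic setting of Caffarelli and Li \cite{CL}. We prove its uniqueness by adapting the Brunn--Minkowski argument for uniqueness in Minkowski's problem \cite{Sch}. We also use the counting argument for greedy lattice animals \cite{CGGK}.

Section~\ref{se:main} states the results on linear programs and Section~\ref{se:OT} those on optimal transport. The proofs are in Section~\ref{se:proofs}.

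\section{Main Results}\label{se:main}

As in \cite{GN}, we exclude the trivial case where the point of $\cP$ closest to the origin solves \eqref{LP}, so that $\eta^*>0$. Set $\c^*=\eta^*\c/2+\x^*$ and consider the polyhedral cones
\[
\cT=\{a(\x-\x^*):a\ge0,\ \x\in\cP\},\qquad\cK=\{\v\in\cT:\langle\c^*,\v\rangle=0\}.
\]

\begin{Theorem}\label{th:slope}
Let $\z=\proj_\cK(-\x^*)$ and $R=\|\proj_\cT(-\x^*)\|$.
\begin{enumerate}[label=(\alph*)]
\item For $\eta\in[\eta_{n-1},\eta^*)$,
\[
\x^\eta=\x^*+\Big(1-\frac{\eta}{\eta^*}\Big)\z,\qquad\frac{\cE(\eta)}{\eta^*-\eta}=\frac{2\|\z\|^2}{(\eta^*)^2}.
\]
In particular, the first inequality in \eqref{eq:GNb} is an equality.
\item We have $R\le\min\{\|\x^*\|,\eta^*\|\c\|/2\}$ and
\[
\cE(\eta)\le\begin{cases}R^2/(2\eta),&0<\eta\le\eta^*/2,\\ 2R^2(\eta^*-\eta)/(\eta^*)^2,&\eta^*/2\le\eta\le\eta^*.\end{cases}
\]
For each $\eta$, the right side is the supremum of $\cE(\eta)$ over all programs with the given $R$ and $\eta^*$.
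\end{enumerate}
\end{Theorem}

We turn to the threshold. Let $N\ge2$ and let $\cP=\Pi_N$ be the Birkhoff polytope of doubly stochastic $N\times N$ matrices, with the Frobenius norm. Let
\begin{equation}\label{eq:model}
\c=\bC/N,\qquad\bC_{ij}=c_j(X_i),
\end{equation}
where $X_1,\dots,X_N$ are i.i.d.\ with law $\mu$ on some measurable space and $c_1,\dots,c_N$ are real measurable functions. We assume that $c_j(X_1)-c_k(X_1)$ has no atoms for $j\ne k$. Taking $X_i$ to be the $i$th row itself, this includes matrices with i.i.d.\ continuous entries, such as Gaussian ones.

\begin{Theorem}\label{th:law}
For $t\ge0$ and a probability vector $p$ with positive entries, let
\[
\rho_t(p)=\sup_{h\in\R^N}\ \min_{j}\ \frac{1}{p_j}\,\mu\big\{c_j+h_j+t\le c_k+h_k\ \text{for all }k\ne j\big\}.
\]
If $p$ is uniformly distributed on the probability simplex of $\R^N$, then in the model \eqref{eq:model},
\[
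\P(\eta^*\le\eta)=\E\big[\rho_{2N/\eta}(p)^N\big]\qquad\text{for all }\eta>0.
\]
\end{Theorem}

One may read $h_j$ as a price for column $j$. Then $\rho_t(p)$ is the largest fraction of $\mu$ that prices can divide among the columns in the proportions $p$, if each point must prefer its column by a margin $t$.

\section{Application to Optimal Transport}\label{se:OT}

Let $\mu_N$ and $\nu_N$ be the empirical measures of points $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ in $\R^D$. The regularized transport problem is
\begin{equation}\tag{QOT}\label{QOT}
\inf_\gamma\int|x-y|^2\,d\gamma+\frac1\eta\Big\|\frac{d\gamma}{d(\mu_N\otimes\nu_N)}\Big\|^2_{L^2(\mu_N\otimes\nu_N)},
\end{equation}
where $\gamma$ ranges over the couplings of $\mu_N$ and $\nu_N$. In the variable $\pi=N\gamma$, this is \eqref{QLP} on $\Pi_N$ with $\c=\bC/N$ and $\bC_{ij}=|X_i-Y_j|^2$. We write $\pi^*$ for $\x^*$.

We first define the constant in the limit law. Let $D\ge2$ and let $\xi=\{(z_i,a_i)\}$ be a Poisson process of unit intensity on $\R^D$ whose points $z_i$ carry independent standard exponential marks $a_i$. The Monge--Amp\`ere measure of a convex function $u:\R^D\to\R$ is $\MA(u)(B)=|\partial u(B)|$, the volume of the subdifferential image. We call a random convex function $u$ a \emph{stationary potential} if $(\xi,\nabla^2u)$ is stationary and ergodic under translations, the measure $\Delta u$ has finite intensity, and
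\[
\MA(u)=\sum_ia_i\delta_{z_i}.
\]
Its cells are the sets $\Gamma_i=\partial u(z_i)$. We put
\begin{equation}\label{eq:kappa}
\tau_i=\sum_{k\ne i}\frac{\area(\Gamma_i\cap\Gamma_k)}{|z_i-z_k|},\qquad\kappa_D=\E\sum_{z_i\in[0,1]^D}\tau_i.
\end{equation}

\begin{Lemma}\label{le:rigid}
Almost surely, a stationary potential grows superlinearly and its cells are the polytopes
\begin{equation}\label{eq:cell}
\Gamma_i=\{x:\langle x,z_i-z_k\rangle\ge u(z_i)-u(z_k)\ \text{for all }k\ne i\}.
\end{equation}
The number $\kappa_D\in(0,\infty]$ is the same for all stationary potentials.
\end{Lemma}

\begin{Theorem}\label{th:limit}
Let $D\ge2$. Stationary potentials exist and $\kappa_D<\infty$. Let $\mu,\nu$ be probability measures on $\R^D$ with bounded supports and bounded densities $f,g$, and let $f$ be continuous at $\mu$-almost every point. Let $T$ be the Brenier map from $\nu$ to $\mu$ and
\[
\Lambda=\kappa_D\int\big(f(T(y))\,g(y)\big)^{1/D}\,\nu(dy).
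\]
If $(X_i)$ and $(Y_j)$ are independent i.i.d.\ samples from $\mu$ and $\nu$, the threshold of \eqref{QOT} satisfies
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\P\big(\eta^*\le\lambda N^{2+2/D}\big)=e^{-\Lambda/\lambda},\qquad\lambda>0.
\end{equation}
Moreover, there is a constant $C=C(\mu,\nu)$ such that
\begin{equation}\label{eq:tail}
\P\big(\eta^*>\lambda N^{2+2/D}\big)\le C/\lambda\qquad\text{for all }N\ge2,\ \lambda>0.
\end{equation}
\end{Theorem}

Thus the threshold does not concentrate. For \eqref{QOT} to return the optimal matching with limiting probability $1-\delta$, the right choice is $\eta\sim\Lambda N^{2+2/D}/|\log(1-\delta)|$. If $\mu=\nu$, then $\Lambda=\kappa_D\int f^{1+2/D}dx$.

The constant matrix $\pi^0\in\Pi_N$ is orthogonal to $\cT$, so $R^2\le\|\pi^*-\pi^0\|^2\le N-1$. Theorems~\ref{th:slope} and~\ref{th:limit} therefore give the following.

\begin{Corollary}
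In the setting of Theorem~\ref{th:limit},
\[
\sup_{\eta^*/2\le\eta<\eta^*}\frac{\cE(\eta)}{\eta^*-\eta}\le\frac{2(N-1)}{(\eta^*)^2}=O_\P\big(N^{-3-4/D}\big).
\]
\end{Corollary}

By comparison, the slope bound in \cite[Proposition~3.1]{GN} is half the variance of the cost under $\mu_N\otimes\nu_N$, which tends to a positive constant.

\begin{Remark}
Replace the squared norm in \eqref{QOT} by the integral of $\varphi$ of the density, where $\varphi\in C^1([0,\infty))$ is strictly convex. At a permutation matrix $\pi^*$, the gradient of the objective is $N^{-1}[\bC+\eta^{-1}(\varphi'(N)-\varphi'(0))\pi^*]$ plus a constant matrix. Hence the threshold is multiplied by $(\varphi'(N)-\varphi'(0))/(2N)$, and Theorems~\ref{th:law} and~\ref{th:limit} carry over. For $\varphi(a)=a^q$ with $q>1$, the order is $N^{q+2/D}$.
\end{Remark}

\begin{Example}
For the grid $X_i=Y_i=i/N$ in $\R$, \cite[Example~3.2]{GN} shows $\eta^*=2N^3$, bounds the last slope by $(N-1)/N^6$, and studies it numerically. We can compute it. Here $\pi^*=\id$ and $\c^*_{ij}=|i-j|^2+\delta_{ij}$. The permutations minimizing $\langle\c^*,\cdot\rangle$ are the products of disjoint adjacent transpositions, so $\cK$ is generated by the matrices $E_i=P_{(i,i+1)}-\id$. The projection $\sum b_iE_i$ of $-\id$ onto their span solves $b_{i-1}+4b_i+b_{i+1}=2$ with $b_0=b_N=0$. With $q=\sqrt3-2$, this gives $3b_i=1-(q^i+q^{N-i})/(1+q^N)>0$. The projection is thus $\z$, and $\|\z\|^2=2\sum b_i$. By Theorem~\ref{th:slope}, the slope equals
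\[
\frac{1}{3N^6}\Big(N-\frac{1}{\sqrt3}\,\frac{1-q^N}{1+q^N}\Big).
\]
\end{Example}

\section{Proofs}\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{th:slope}]
A point $\x\in\cP$ equals $\x^\eta=\proj_\cP(-\eta\c/2)$ if and only if
\begin{equation}\label{eq:VI}
\langle\eta\c/2+\x,\v-\x\rangle\ge0
\end{equation}
for all $\v\in\cP$, or equivalently for all vertices. In particular, $\langle\c^*,\cdot\rangle\ge0$ on $\cT$.

\emph{Step 1.} Let $\eps=1-\eta/\eta^*>0$ be small, so that $\x=\x^*+\eps\z\in\cP$. Since $\z$ is orthogonal to $\c^*$ and to $\x^*+\z$, the left side of \eqref{eq:VI} is
\[
(1-\eps)\langle\c^*,\v-\x^*\rangle+\eps\langle\x^*+\z,\v-\x^*\rangle.
\]
If $\v-\x^*\in\cK$, the first term vanishes and the second is nonnegative by the definition of $\z$. At the other vertices the first term is positive and dominates for small $\eps$. Hence $\x^\eta=\x^*+\eps\z$ for small $\eps$, and thus on the whole last segment. Finally, $\langle\c^*,\z\rangle=0$ gives $\langle\c,\z\rangle=2\|\z\|^2/\eta^*$. This proves (a).

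\emph{Step 2.} With $\y=\proj_\cT(-\x^*)$ we have $R^2=-\langle\x^*,\y\rangle\le\langle\eta^*\c/2,\y\rangle$, which gives the bounds on $R$. Suppose that $\cE(\eta)>0$ and let $\v=\x^\eta-\x^*$ and $a=-\langle\x^*,\v\rangle$. Then $a\le\langle\y,\v\rangle\le R\|\v\|$. The optimality conditions at $\eta^*$ and at $\eta$ give $a\le\eta^*\cE(\eta)/2$ and $\eta\cE(\eta)/2\le a-\|\v\|^2$. Thus $b=a/R^2$ is positive and
\[
\frac{\eta}{\eta^*}\,b\le\frac{\eta\,\cE(\eta)}{2R^2}\le b(1-b).
\]
It follows that $b\le1-\eta/\eta^*$. Maximizing $b(1-b)$ over this range yields the bound in (b).

\emph{Step 3.} For $\eta\ge\eta^*/2$, equality holds when $\cP=[0,R]$ and $\c=-2R/\eta^*$. For $\eta<\eta^*/2$, take the triangle with vertices $(0,0)$, $(R,0)$, $(R-\delta,\delta)$ and $\c=(-R/\eta,\,2R/\eta^*-R/\eta)$. Then $\x^*=(R,0)$, $-\x^*\in\cT$, and \eqref{eq:GNa} shows that the threshold is $\eta^*$. As $\delta\downarrow0$, we have $\x^\eta\to(R/2,0)$ and $\cE(\eta)\to R^2/(2\eta)$.
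\end{proof}

We prove Theorem~\ref{th:law} in a weighted form. In the model \eqref{eq:model}, two given permutations almost surely have different costs, as one sees by conditioning on all rows except one where they differ. Let $\hat X_j$ be the point that the optimal permutation assigns to column $j$. A \emph{cycle} is a sequence $\sigma=(j_1,\dots,j_k)$ of $k\ge2$ distinct indices, read cyclically. Given weights $w=(w_{jk})_{j\ne k}\ge0$, put
\begin{gather*}
\cost(\sigma)=\sum_a\big[c_{j_{a+1}}(\hat X_{j_a})-c_{j_a}(\hat X_{j_a})\big]\ge0,\qquad w(\sigma)=\sum_aw_{j_aj_{a+1}},\\
A(w)=\{\cost(\sigma)\ge w(\sigma)\ \text{for all cycles }\sigma\}.
\end{gather*}
For $h\in\R^N$, define
\[
L^w_j(h)=\{c_j+h_j+w_{jk}\le c_k+h_k\ \text{for all }k\ne j\},\qquad\rho_w(p)=\sup_h\min_j\frac{\mu(L_j^w(h))}{p_j}.
\]
We identify a number $t$ with the constant weights $w\equiv t$. The \emph{cells} $L_j(h)=L^0_j(h)$ form a partition up to $\mu$-null sets.

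\begin{Lemma}\label{le:law}
(i) With $p$ uniform on the simplex, $\P(A(w))=\E[\rho_w(p)^N]$.

(ii) Let the $c_j$ be $\mu$-essentially bounded. For each positive probability vector $p$ there is $h$ such that $\mu(L^w_j(h))=\rho_w(p)p_j$ for all $j$. For this $h$,
\begin{equation}\label{eq:loss}
\sum_j\mu\big(L_j(h)\setminus L^w_j(h)\big)=1-\rho_w(p),\qquad\sum_j|\mu(L_j(h))-p_j|\le2(1-\rho_w(p)).
\end{equation}
\end{Lemma}

\begin{proof}
(i) Write $q_j(h)=\mu(L_j^w(h))$. This is continuous in $h$ by the absence of atoms. Let $U_1,\dots,U_N$ be uniform on $(0,1)$, independent of each other and of the $X_i$, and set
\[
H_j=\{h:X_j\in L^w_j(h)\},\qquad H_j'=\{h:U_j\le q_j(h)\}.
\]
A system of difference constraints is feasible if and only if it has no negative cycle. Hence $A(w)$ holds if and only if some $h$ satisfies $\hat X_j\in L_j^w(h)$ for all $j$. Any assignment that admits such an $h$ is optimal, so exchangeability gives $\P(A(w))=N!\,\P(\bigcap_jH_j\ne\emptyset)$.

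We show that the sets $H_j$ can be replaced by the $H'_j$, one at a time, without changing this probability. Both $H_k$ and $H'_k$ are closed, invariant under adding a constant to all coordinates, and stable under increasing coordinates other than the $k$th. They are therefore stable under coordinatewise maxima. On both sets, $h_k-h_j$ is bounded above for each $j$; for $H_k'$ this follows from $U_k>0$.

Fix $j$ and condition on the sets with index $k\ne j$, each of either type. Let $H$ be their intersection with $\{h_j=0\}$. It is closed, bounded above and stable under maxima. If it is nonempty, it thus has a greatest element $\bar h$. By monotonicity, $H$ meets $H_j$ if and only if $\bar h\in H_j$, and it meets $H'_j$ if and only if $\bar h\in H_j'$. Both events have conditional probability $q_j(\bar h)$, as required.

After $N$ replacements, $\P(A(w))/N!$ is the volume of the set of $y\in(0,\infty)^N$ with $y\le q(h)$ for some $h$. In the coordinates $y=ap$ with $a=\sum y_j$, Lebesgue measure is the product of $a^{N-1}da/(N-1)!$ and the uniform law of $p$. Up to a null set, the set in question is $\{a<\rho_w(p)\}$. This proves (i).

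(ii) Let $b>2\max_j\|c_j\|_{L^\infty(\mu)}$ and $\Sigma=\{y\ge0:\sum y_j=Nb\}$. For $y\in\Sigma$, put $r_j=q_j(-y)/p_j$ and $d_j=\max_kr_k-r_j$. Note that $y_j=0$ implies $r_j=0$. By Brouwer's theorem, the map that sends $y$ to the multiple of $y+d$ lying in $\Sigma$ has a fixed point. There, $d=\lambda y$ with $\lambda\ge0$. If $\lambda>0$, an index maximizing $r_j$ has $y_j=0$, so that $r=0$ and $d=0$, a contradiction. Thus all $r_j$ are equal.

Let $h=-y$. For any $h'$, an index $j$ maximizing $h'_j-h_j$ satisfies $q_j(h')\le q_j(h)$. As in the Collatz--Wielandt formula, the common value of the $r_j$ is therefore $\rho_w(p)$. Finally, $p$ and $(\mu(L_j(h)))_j$ are probability vectors dominating $\rho_w(p)p$, which gives \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
The vertices of $\Pi_N$ are the permutation matrices. Each differs from the optimal one by disjoint cycles. The numerator in \eqref{eq:GNa} is their total length, and the denominator is their total cost divided by $N$. The maximum is thus attained at a single cycle, so that
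\begin{equation}\label{eq:cycle}
\{\eta^*\le\eta\}=A(2N/\eta).
\end{equation}
Now apply Lemma~\ref{le:law}(i).
\end{proof}

The next proof uses three standard facts. Locally uniform convergence of convex functions implies vague convergence of their Monge--Amp\`ere measures \cite[Chapter~2]{Fig}. The spatial averages of a stationary random measure converge almost surely to its conditional intensity given the invariant $\sigma$-field \cite[Section~12.2]{DV}. If two convex bodies have volume $a>0$, their Minkowski average has volume at least $a$, with equality only if they are translates \cite[Section~7.1]{Sch}.

\begin{proof}[Proof of Lemma~\ref{le:rigid}]
\emph{Step 1.} Subtracting an affine function, we may assume $u\ge u(0)=0$. Let $u^R(z)=R^{-2}u(Rz)$. By the ergodic theorem, $\nabla^2u^R\to B\,dz$ and $\MA(u^R)\to dz$ vaguely as $R\to\infty$, where $B$ is a deterministic positive semidefinite matrix. A nonnegative convex function vanishing at $0$ is bounded on a centered ball by a constant times the mass of its Laplacian on a larger ball. Hence $(u^R)$ is locally bounded, and it converges locally uniformly to its only possible limit $\frac12\langle Bz,z\rangle$. It follows that $\det B=1$, and $u$ grows superlinearly.

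Consequently $\partial u(\R^D)=\R^D$. As $\MA(u)$ is carried by the points $z_i$, almost every $x$ lies in some $\Gamma_i$. The conjugate $u^*(x)$ thus equals the locally finite maximum $\max_i\{\langle x,z_i\rangle-u(z_i)\}$ almost everywhere, and everywhere by continuity. This gives \eqref{eq:cell} and shows that the compact set $\Gamma_i$ is a polytope.

\emph{Step 2.} The number $\tau_i>0$ is the rate at which the volume of \eqref{eq:cell} decreases when all right sides are increased at unit speed. It is therefore unchanged when $u$ is replaced by $u(B^{-1/2}\,\cdot)$ and $z_i$ by $B^{1/2}z_i$. This map also preserves the law of $\xi$, so we may assume $B=\id$.

Take two such potentials $u,u'$ and couple them to be conditionally independent given $\xi$. Then $(\xi,\nabla^2u,\nabla^2u')$ is stationary. The function $v=(u+u')/2$ satisfies $v^R\to|z|^2/2$, so $\MA(v)$ has spatial average one. Moreover, $\partial v(z_i)=(\Gamma_i+\Gamma_i')/2$. The stationary measure
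\[
\sum_i\big(|(\Gamma_i+\Gamma'_i)/2|-a_i\big)\delta_{z_i}\le\MA(v)-\sum_ia_i\delta_{z_i}
\]
is nonnegative by Brunn--Minkowski and has spatial average zero. It thus vanishes, and each $\Gamma'_i$ is a translate of $\Gamma_i$.

Since $D\ge2$, no three Poisson points are collinear. Each facet of $\Gamma_i$ therefore has outer normal along $z_k-z_i$ for exactly one $k$, and it equals $\Gamma_i\cap\Gamma_k$. So $\tau_i$ is determined by $\xi$ and the translation class of $\Gamma_i$. Hence $\tau_i=\tau_i'$.
\end{proof}

From now on we work in the setting of Theorem~\ref{th:limit}. The letter $C$ denotes constants depending only on $\mu$ and $\nu$, and $Q$ is a closed cube whose interior contains both supports. We apply Lemma~\ref{le:law} conditionally on the \emph{sites} $Y_j$, with $c_j(x)=-\langle x,Y_j\rangle$. The cells are then convex polyhedra, and the cost of a cycle is half its cost for the squared distance. For $s>0$, set
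\[
\ell=N^{-1/D},\qquad t=s\ell^2/N.
\]
By \eqref{eq:cycle}, the event of interest is
\begin{equation}\label{eq:event}
\{\eta^*\le N^{2+2/D}/s\}=A(t).
\end{equation}
In view of Lemma~\ref{le:law}, we must find the mass of a thin layer along the cell boundaries. Lemma~\ref{le:per} shows that the perimeters of the cells are uniformly integrable. Lemma~\ref{le:trunc} removes the effect of nearly coincident sites, and Lemma~\ref{le:local} computes the contribution of a typical cell. Only the last of these uses the continuity of $f$.

\begin{Lemma}\label{le:per}
For each $N$, let $h\in\R^N$ be any random vector, possibly depending on the sites. Let $\per_j$ be the perimeter of $L_j(h)\cap Q$, or zero if this set has no interior, and let $P_j=N\ell\per_j$.
\begin{enumerate}[label=(\roman*)]
\item $\E[\frac1N\sum_jP_j]\le C$.
\item For each $\eps>0$ there is $M$ such that $\frac1N\sum_j(P_j-M)_+\le\eps$ with probability tending to one.
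\end{enumerate}
\end{Lemma}

\begin{proof}
In this proof, cells are intersected with $Q$, and those without interior are discarded.

\emph{Step 1.} Let $F_{jk}$ be the intersection of cells $j$ and $k$. The convex function $\phi(x)=\max_j\{\langle x,Y_j\rangle-h_j\}$ is $C$-Lipschitz, so
\begin{equation}\label{eq:lap}
\sum_{j<k}\area(F_{jk})\,|Y_j-Y_k|=\Delta\phi(\operatorname{int}Q)\le C.
\end{equation}
For a set $J$ of sites, let $\alpha(J)\le N$ be the least number such that every polygonal path through sites, of length $\mathsf L$, has at most $\alpha(J)(\mathsf L+1)/\ell$ distinct vertices in $J$. Almost every line through $Q$ parallel to a coordinate axis crosses a sequence of distinct cells, whose sites form such a path. By \eqref{eq:lap}, the integral of the path length over these lines is at most $C$. The perimeter of a convex body is at most twice the sum of the areas of its projections on the coordinate hyperplanes. Therefore
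\begin{equation}\label{eq:alpha}
\frac1N\sum_{j\in J}P_j=\ell\sum_{j\in J}\per_j\le C\alpha(J).
\end{equation}

\emph{Step 2.} Let $n\ge1$ be an integer. Call a point $z$ of a configuration \emph{$(n,\delta)$-degenerate} if there are $m\le D$ other distinct points $z_1,\dots,z_m$ within distance $n$ of $z$ and a unit vector $b\in\R^m$ with $|\sum b_a(z_a-z)|<\delta$. Let $J$ consist of the sites that are degenerate in the configuration $\{Y_j/\ell\}$.

Outside an event of probability $e^{-N/C}$, this configuration can be embedded in a Poisson process of intensity $2\|g\|_\infty$ on $\R^D$. Adding points preserves degeneracy. Tile $\R^D$ by cubes of side $n$, and let $\omega$ count the degenerate Poisson points in a tile. The counts of tiles whose indices agree modulo $3$ are independent. By H\"older's inequality, for $\theta>0$, the exponential of $\theta$ times the total count in $i$ tiles has mean at most $(\E e^{3^D\theta\omega})^i$.

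After division by $\ell$, a path of length $\mathsf L$ is covered by a connected union of $i$ tiles that meets $Q/\ell$, with $1/\ell\le i\le C(\mathsf L+1)/\ell$. There are at most $NC^i$ such unions of $i$ tiles. Hence, for $x>0$,
\begin{equation}\label{eq:animal}
\P(\alpha(J)>Cx)\le e^{-N/C}+N\sum_{i\ge1/\ell}\big(Ce^{-\theta x}\,\E e^{3^D\theta\omega}\big)^i.
\end{equation}
The same bound holds if $J$ consists of all sites and $\omega$ counts all points, with $n=\theta=1$. Integrating it and using $\alpha\le N$ gives $\E\alpha(\{1,\dots,N\})\le C$. By \eqref{eq:alpha}, this proves (i).

For degenerate points, fix $n$ and $x$, and choose $\theta$ with $Ce^{-\theta x}\le1/4$. Poisson points are in general position, so $\E e^{3^D\theta\omega}\to1$ as $\delta\downarrow0$ by dominated convergence. By \eqref{eq:alpha} and \eqref{eq:animal}, there is thus $\delta_n>0$ such that the $(n,\delta_n)$-degenerate sites contribute at most $2^{-n}\eps/3$ to $\frac1N\sum P_j$, with probability tending to one.

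\emph{Step 3.} Fix $K>0$. We claim that there are $n_0$ and $\beta>0$ with the following property. Let $(v_k)$ be finitely many vectors such that, for each $n\le n_0$, any $m\le D$ of them with norms at most $n$ form a matrix with least singular value at least $\delta_n$. Let $(b_k)$ be a probability vector with $\sum b_k|v_k|\le K$ and $\sum b_kv_k/|v_k|=0$. Then
\begin{equation}\label{eq:spread}
\sum_kb_k\,|\langle v_k/|v_k|,e\rangle|\ge\beta\qquad\text{for every unit vector }e.
\end{equation}
Otherwise, take counterexamples with $n_0\to\infty$ and $\beta\to0$. Order the vectors by norm, padding with $v_k=\infty$ and $b_k=0$. Those of norm at most $n$ are eventually $\delta_n$-separated from each other and from $0$, so their number is bounded. The others carry weight at most $K/n$. Along a subsequence, $e$ converges, each $v_k$ converges in $\R^D\cup\{\infty\}$, and $(b_k)$ converges in total variation to a probability vector carried by the finite limits. Any $m\le D$ of the finite limits are linearly independent. Those with positive weight are orthogonal to $e$, so there are at most $D-1$ of them, and they are linearly independent. This contradicts $\sum b_kv_k/|v_k|=0$.

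\emph{Step 4.} Give a facet $F$ of cell $j$ the weight $b_F=\area(F)/\per_j$ and an outer normal $v_F$, as follows. If $F=F_{jk}$, take $v_F=(Y_k-Y_j)/\ell$. If $F\subset\partial Q$, take $|v_F|=1/\ell$. The divergence theorem gives $\sum_Fb_Fv_F/|v_F|=0$. By \eqref{eq:lap}, the cells with $\sum_Fb_F|v_F|>K$ contribute at most $C/K$ to $\frac1N\sum P_j$. Choose $K$ to make this at most $\eps/3$. Discard these cells and those whose site is $(n,\delta_n)$-degenerate for some $n\le n_0$.

Once $1/\ell>n_0$, every remaining cell $L$ satisfies \eqref{eq:spread}. Its projection on any hyperplane then has area at least $\beta\per(L)/2$. Steiner symmetrization in the direction of a diameter gives $|L|\ge\beta\diam(L)\per(L)/(2D)$. Since $\per(L)\le C\diam(L)^{D-1}$, we get $\per(L)^{D/(D-1)}\le C|L|/\beta$. Summing over the remaining cells,
\[
\frac1N\sum(P_j-M)_+\le M^{-\frac1{D-1}}\,\frac1N\sum P_j^{\frac D{D-1}}=M^{-\frac1{D-1}}\sum\per_j^{\frac D{D-1}}\le\frac C\beta\,M^{-\frac1{D-1}}.
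\]
This is at most $\eps/3$ for large $M$, which proves (ii).
\end{proof}

Define the weights
\[
d_{jk}=|Y_j-Y_k|/\ell,\qquad w^r_{jk}=\min\{1,d_{jk}/r\}\quad(r>0),\qquad w^0_{jk}=1.
\]
If $w\le td/r$ with $r>0$, every point of $L_j\setminus L_j^w$ is within distance $t/(r\ell)$ of the boundary of $L_j$. The inner boundary layer of a convex body has volume at most its thickness times the perimeter. Thus
\begin{equation}\label{eq:layer}
\mu(L_j\setminus L_j^w)\le\frac{Cs}{rN^2}P_j.
\end{equation}
The vector $h$ in Lemma~\ref{le:law}(ii) can be chosen measurably in $(Y,p)$, being a zero of a Carath\'eodory function on a compact set. Combining $1-\rho^N\le N(1-\rho)$ with Lemma~\ref{le:law}, \eqref{eq:layer} and Lemma~\ref{le:per}(i), we obtain
\begin{equation}\label{eq:stable}
\P\big(A(tw^r)^c\big)\le\P\big(A(td/r)^c\big)\le Cs/r\qquad\text{for all }r>0.
\end{equation}

\begin{Lemma}\label{le:trunc}
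For each $\eps\in(0,1)$ there is $r\in(0,1)$ such that, for all $N\ge2$ and $s>0$,
\[
\P\Big(A\big(\tfrac{t}{1-\eps}w^r\big)\setminus A(t)\Big)\le\eps s.
\]
\end{Lemma}

\begin{proof}
On this event, some cycle $\sigma=(j_1,\dots,j_k)$ satisfies $\frac t{1-\eps}w^r(\sigma)\le\cost(\sigma)<tk$. At least $\eps k$ of its steps are then \emph{short}, meaning $d_{j_aj_{a+1}}<r$. Note that
\[
\cost(\sigma)=\sum_a\langle\hat X_{j_a},Y_{j_a}-Y_{j_{a+1}}\rangle=\sum_a\langle Y_{j_a},\hat X_{j_a}-\hat X_{j_{a-1}}\rangle.
\]
Apply the second inequality of \eqref{eq:stable} with a number $K$ in place of $r$, and again with the two samples exchanged. Outside an event of probability $Cs/K$, it follows that
\begin{equation}\label{eq:steps}
\sum_a|Y_{j_{a+1}}-Y_{j_a}|\le Kk\ell,\qquad\sum_a|\hat X_{j_{a+1}}-\hat X_{j_a}|\le Kk\ell.
\end{equation}
Fix $K$ with $C/K\le\eps/2$. Rotate $\sigma$ so that its closing step has the largest value of $d$. Then at least $\eps(k-1)$ of the first $k-1$ steps are short.

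We bound the expected number of cycles with these properties. There are at most $N^{2k}$ choices for the indices of the $k$ matched pairs. By exchangeability, it suffices to consider $(X_1,Y_1),\dots,(X_k,Y_k)$. If these pairs are matched, then $X_1$ is still matched to $Y_1$ after the pairs $2,\dots,k$ are deleted. The latter event has probability $1/(N-k+1)\le k/N$ and depends only on the points that remain.

Given those points, the increments $x_a=(X_{a+1}-X_a)/\ell$ and $y_a=(Y_{a+1}-Y_a)/\ell$, $1\le a<k$, have a joint density bounded by $(C/N^2)^{k-1}$. Summation by parts gives
\[
\cost(\sigma)=\ell^2\sum_{a<k}\langle x_a,y_1+\dots+y_a\rangle.
\]
With the other increments fixed, the condition $0\le\cost(\sigma)<tk$ thus confines $x_1$ to a slab of width $sk/(N|y_1|)$. The indicator of \eqref{eq:steps} and of the condition on short steps is at most
\[
e^{2Kk}\,r^{\eps(k-1)/2}\prod_{a<k}e^{-|x_a|}\chi(y_a),\qquad\chi(y)=e^{-|y|}\big(1+r^{-1/2}\mathbf 1_{|y|<r}\big).
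\]
The integral of $e^{-|x|}$ over a slab is at most $C$ times its width. Since $D\ge2$, we also have $\int\chi(y)(1+|y|^{-1})\,dy\le C$ uniformly in $r<1$. The expected number of cycles is therefore at most
\[
\sum_{k\ge2}N^{2k}\,\frac kN\Big(\frac C{N^2}\Big)^{k-1}\frac{sk}N\,e^{2Kk}r^{\eps(k-1)/2}=s\sum_{k\ge2}k^2e^{2Kk}\big(Cr^{\eps/2}\big)^{k-1}.
\]
This is at most $\eps s/2$ for small $r$.
\end{proof}

Now fix $s>0$ and $r\ge0$. Let $p$ be uniform on the simplex and independent of the sites. Take $h$ from Lemma~\ref{le:law}(ii) for the weights $tw^r$, and put
\[
G_j=\frac{N^2}{s}\,\mu\big(L_j(h)\setminus L_j^{tw^r}(h)\big),\qquad S_N=\frac1N\sum_jG_j.
\]
Lemma~\ref{le:law} then reads
\begin{equation}\label{eq:SN}
\P(A(tw^r))=\E\Big[\Big(1-\frac{sS_N}{N}\Big)^N\Big],\qquad\sum_j|\mu(L_j)-p_j|\le\frac{2sS_N}{N}.
\end{equation}

\begin{Lemma}\label{le:local}
Suppose that, along a subsequence, $E_N$ are events determined by $(Y,p)$ such that $\inf_N\P(E_N)>0$ and $S_N\le K$ on $E_N$, for a constant $K$. Then a stationary potential exists, so that $\Lambda\in(0,\infty]$ is defined. Along a further subsequence, the limits
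\[
\Lambda_M=\lim_N\E\Big[\frac1N\sum_j\min\{G_j,M\}\,\Big|\,E_N\Big],\qquad M>0,
\]
exist and satisfy $\sup_M\Lambda_M\le\Lambda$, with equality if $r=0$.
\end{Lemma}

\begin{proof}
We work under $\P_N=\P(\,\cdot\,|E_N)$. Let $Z$ be uniform on $V=\{g>0\}$ and independent of $(Y,p)$. Set $\bar f=f(T(Z))$ and $\bar g=g(Z)$. The law of $Z$ is equivalent to $\nu$. Hence, almost surely, $\bar f,\bar g>0$ and $f$ is continuous at $T(Z)$.

\emph{Step 1. We construct a stationary limit.} Let $\phi_N(x)=\max_j\{\langle x,Y_j\rangle-h_j\}$ and $\psi_N(y)=\max_{x\in Q}\{\langle x,y\rangle-\phi_N(x)\}$. The convex function $\psi_N$ has subgradients in $Q$ and satisfies $\psi_N(Y_j)\le h_j$. If $L_j\cap Q\ne\emptyset$, equality holds and $\partial\psi_N(Y_j)=L_j\cap Q$. Rescale around $Z$ by setting $x_N=\nabla\psi_N(Z)$ and
\[
u_N(z)=\frac{\psi_N(Z+\ell z)-\psi_N(Z)-\ell\langle x_N,z\rangle}{\ell^2},\qquad z^N_j=\frac{Y_j-Z}{\ell},\qquad\Gamma^N_j=\frac{(L_j\cap Q)-x_N}{\ell}.
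\]
Let $\xi_N=\{(z_j^N,Np_j)\}$. Since the cells cover $Q$, we have $\MA(u_N)=\sum_j|\Gamma_j^N|\delta_{z_j^N}$.

The nonnegative function $y\mapsto\psi_N(y+\ell z)+\psi_N(y-\ell z)-2\psi_N(y)$ has integral at most $C\ell^2|z|^2$ on each line parallel to $z$, because $\psi_N$ is convex and $C$-Lipschitz. As $u_N\ge0$, it follows that $\E[u_N(z)\,|\,Y,p]\le C|z|^2$. By convexity, $(u_N)$ is tight for locally uniform convergence.

Under $\P$, and given that $Z$ is a Lebesgue point of $g$, the process $\xi_N$ converges in law to a Poisson process of intensity $\bar g$ with standard exponential marks. Here we use that $p$ is a normalized vector of independent exponentials. Since $d\P_N/d\P$ is bounded uniformly in $N$, along a subsequence
\[
(\bar f,\bar g,\xi_N,u_N)\Rightarrow(\bar f,\bar g,\xi,u)\qquad\text{under }\P_N.
\]
The law of $(\bar f,\bar g)$ is not affected by the conditioning. The law of $(\bar g,\xi)$ is absolutely continuous with respect to the unconditioned limit. Write $\xi=\{(z_i,a_i)\}$.

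Replacing $Z$ by $Z+\ell z$ translates $(\xi_N,\nabla^2u_N)$. It changes the law of $Z$ by $o(1)$ in total variation and the value of $(\bar f,\bar g)$ by $o(1)$ in probability, by continuity of translations in $L^1$. Thus $(\bar f,\bar g,\xi,\nabla^2u)$ is stationary, with $\bar f,\bar g$ invariant. Fatou's lemma gives $\E u(z)\le C|z|^2$. Testing $\Delta u$ against a smooth function shows that it has finite intensity.

\emph{Step 2. We identify the equation.} The graph of $\partial\psi_N$ carries a coupling of $\sum_j\mu(L_j)\delta_{Y_j}$ and $\mu$. By \eqref{eq:SN}, the first marginal tends weakly to $\nu$ in probability. Consider a deterministic sequence along which this convergence holds. Any locally uniform subsequential limit $\psi$ of the equi-Lipschitz functions $\psi_N-\psi_N(0)$ has a subdifferential that carries a coupling of $\nu$ and $\mu$. By the uniqueness in Brenier's theorem \cite[Theorem~2.12]{Vil}, $\nabla\psi=T$ holds $\nu$-a.e. Gradients of converging convex functions converge almost everywhere. We conclude that $x_N-T(Z)\to0$ in probability, and hence
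\begin{equation}\label{eq:f}
f(x_N+\ell\,\cdot)-\bar f\to0\qquad\text{locally uniformly, in probability.}
\end{equation}

Fix $R>0$. The sets $\Gamma_j^N$ with $|z_j^N|\le R$ have disjoint interiors. They lie in a centered ball of tight radius, because $(u_N)$ is tight. By \eqref{eq:f}, the sum of $|N\mu(L_j)-\bar f|\Gamma_j^N||$ over these $j$ tends to zero in probability. Next, $\P(|z_j^N|\le R\,|\,Y,p)\le CR^D/N$. By \eqref{eq:SN}, the sum of $N|\mu(L_j)-p_j|$ over the same $j$ has mean $O(1/N)$. Thus
\begin{equation}\label{eq:mass}
\sum_{|z_j^N|\le R}\big|Np_j-\bar f\,|\Gamma_j^N|\big|\to0\qquad\text{in probability.}
\end{equation}
In the limit, $\MA(u)=\bar f^{-1}\sum_ia_i\delta_{z_i}$.

Decompose the law of $(\bar f,\bar g,\xi,\nabla^2u)$ into ergodic components. By the absolute continuity in Step~1, the spatial averages of local functions of $\xi$ are almost surely those of the marked Poisson process of intensity $\bar g$. In almost every component, therefore, $\bar f$ and $\bar g$ are constant, $\xi$ has that Poisson law, and $\Delta u$ has finite intensity. In such a component,
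\[
z\mapsto(\bar f\bar g)^{1/D}u(\bar g^{-1/D}z)
\]
is a stationary potential, with points $\bar g^{1/D}z_i$ and cells $\bar f^{1/D}\Gamma_i$, where $\Gamma_i=\partial u(z_i)$. By Lemma~\ref{le:rigid}, $u$ grows superlinearly and satisfies \eqref{eq:cell}. With $\tau_i$ defined from $u$ as in \eqref{eq:kappa}, scaling gives
\begin{equation}\label{eq:scaled}
\E\Big[\sum_{z_i\in[0,1]^D}\bar f\tau_i\,\Big|\,\bar f,\bar g\Big]=\kappa_D\,\bar g\,(\bar f\bar g)^{1/D}.
\end{equation}

\emph{Step 3. We pass to the limit in $G_j$.} By Skorokhod's representation theorem, we may assume that the convergence in Step~1, \eqref{eq:f} and \eqref{eq:mass} hold almost surely. Label the sites so that $z_k^N\to z_k$ for each $k$. Let
\[
h^N_k=\ell^{-2}\big(h_k-\psi_N(Z)-\ell\langle x_N,z_k^N\rangle\big)\ge u_N(z_k^N).
\]
For fixed $k$ and large $N$, the set $\Gamma^N_k$ is nonempty by \eqref{eq:mass}, so $h_k^N=u_N(z_k^N)\to u(z_k)$. The condition $x_N+\ell x\in L_i^{tw^r}$ reads
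\begin{equation}\label{eq:constraints}
\langle x,z^N_i-z^N_k\rangle\ge h_i^N-h_k^N+\frac sN\,w^r_{ik}\qquad\text{for all }k\ne i,
\end{equation}
and $L_i$ is described by dropping the last term.

Fix $i$ and a ball containing $\Gamma_i$ in its interior. Since $u$ grows superlinearly and $u_N$ is convex with $u_N(0)=0$, for each $b$ there is $R$ such that $u_N(z)\ge b|z|$ for all $|z|\ge R$ and all large $N$. For $b$ and $R$ large, the constraints with $|z_k^N|\ge R$ thus hold on the whole ball. The finitely many other constraints converge to constraints defining $\Gamma_i$. By convexity, the rescaled cell eventually lies inside the ball.

The limiting normals $z_k-z_i$ are pairwise nonparallel and $\Gamma_i$ has interior. Hence the facet areas depend continuously on the normals and offsets near their limits. Increasing the $k$th right side in \eqref{eq:constraints} reduces the volume at a rate equal to the area of the $k$th facet divided by $|z_i^N-z_k^N|$. Together with \eqref{eq:f}, this gives
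\[
G_i\to\bar f\tau_i^r,\qquad\tau_i^r=\sum_{k\ne i}\min\Big\{1,\frac{|z_i-z_k|}{r}\Big\}\frac{\area(\Gamma_i\cap\Gamma_k)}{|z_i-z_k|}.
\]
Here $\tau^r_i\le\tau_i$ and $\tau_i^0=\tau_i$.

\emph{Step 4. We average.} The variables $W_N=\sum_{z_j^N\in[0,1]^D}\min\{G_j,M\}$ are bounded in $L^2$, and they converge in law by Step~3. Integrating over $Z$,
\[
|V|\,\E[W_N\,|\,Y,p]=\frac1N\sum_j\vartheta_j\min\{G_j,M\},\qquad\vartheta_j=N\big|V\cap(Y_j-\ell[0,1]^D)\big|\le1.
\]
By Lebesgue's density theorem, the mean of $\frac1N\sum_j(1-\vartheta_j)$ tends to zero under $\P$, and hence under $\P_N$. Therefore
\[
\Lambda_M=|V|\,\E\sum_{z_i\in[0,1]^D}\min\{\bar f\tau_i^r,M\}.
\]
The claim follows from monotone convergence and \eqref{eq:scaled}, since $|V|\,\kappa_D\,\E[\bar g(\bar f\bar g)^{1/D}]=\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
\emph{Step 1.} Lemma~\ref{le:trunc} with $\eps=1/2$ and \eqref{eq:stable} give $\P(A(t)^c)\le Cs$. By \eqref{eq:event}, this is \eqref{eq:tail}. For $r>0$, \eqref{eq:layer} states that $G_j\le CP_j/r$. By Lemma~\ref{le:per}(i), Lemma~\ref{le:local} thus applies with $r=1$ and $E_N=\{S_N\le K\}$ for large $K$. Hence stationary potentials exist.

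\emph{Step 2.} Let $r=0$ and $K<\Lambda$. Then $\P(S_N\le K)\to0$, for otherwise Lemma~\ref{le:local} with $E_N=\{S_N\le K\}$ would give $\Lambda\le K$. By \eqref{eq:SN},
\[
\limsup_N\P(A(t))\le e^{-s\Lambda}.
\]
As $\P(A(t))\ge1-Cs$, taking $s$ small shows that $\Lambda$, and with it $\kappa_D$, is finite.

\emph{Step 3.} Let $r>0$ and $\delta>0$. By $G_j\le CP_j/r$ and Lemma~\ref{le:per}(ii), there is $M$ such that
\begin{equation}\label{eq:cut}
S_N\le\frac1N\sum_j\min\{G_j,M\}+\delta\le M+\delta
\end{equation}
with probability tending to one. Let $E_N$ be the event that \eqref{eq:cut} holds and $S_N\ge\Lambda+2\delta$. Then $\P(E_N)\to0$, for otherwise Lemma~\ref{le:local} would give $\Lambda+\delta\le\Lambda_M\le\Lambda$. Since $\delta$ is arbitrary, \eqref{eq:SN} yields $\liminf_N\P(A(tw^r))\ge e^{-s\Lambda}$ for all $r,s>0$.

Given $\eps\in(0,1)$, apply this with $s/(1-\eps)$ in place of $s$ and with $r$ from Lemma~\ref{le:trunc}. We obtain
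\[
\liminf_N\P(A(t))\ge e^{-s\Lambda/(1-\eps)}-\eps s.
\]
Letting $\eps\downarrow0$ and using Step~2, we find $\P(A(t))\to e^{-s\Lambda}$. By \eqref{eq:event} with $s=1/\lambda$, this is \eqref{eq:limit}.
\end{proof}

\end{document}
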